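# The Communication Exponent of the Centralized Gibbs Algorithm for Clients Sharing a Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to first order in the exponent, how many bits clients must exchange to draw a model from the centralized Gibbs algorithm when their data come from a common unknown population. For losses in $[0,1]$, a regularization factor $1/\beta$, and $n$ data points of which the largest client holds $m$, the logarithm of the cost is

$$
n\,d\!\left(\frac mn\,\middle\|\,\frac{1-e^{-\beta/n}}{1-e^{-\beta/m}}\right),
$$

where $d$ is the binary relative entropy. For fixed proportions of data among the clients, the error in this formula is $O(1+\beta/\sqrt n)$, uniformly in $\beta$. In particular, a number of bits independent of $n$ and of the set of models suffices if and only if $\beta=O(\sqrt n)$. The exponent is attained by one forward–backward pass that starts at the largest client. This pass has the optimal exponent on all links simultaneously, and neither further interaction nor another network improves the exponent of its total cost.

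## I. Introduction

Gibbs probability measures solve empirical risk minimization with relative-entropy regularization [3]. Bermudez, Perlaza, and Esnaola [1] showed that a chain of clients recovers the Gibbs measure of the pooled data if each client takes its predecessor's Gibbs measure as reference and scales its regularization factor by its share of the data. A one-shot federated version appears in [2]. Both constructions transmit entire probability measures, and both leave the effect of a finite rate open.

Related problems have been studied under other assumptions. Distributed posterior approximations based on surrogate or powered local likelihoods are accurate in regular parametric models [4], [5]. Channel simulation transmits a draw from a measure that the sender knows [6]–[8], whereas here no client knows the target. Communication lower bounds for detecting a biased coordinate are given in [11], [12], and the information complexity of the underlying coin problem is studied in [13]. For sparse normal means, lists of locally best coordinates give sublinear communication in [14], where their optimality is left open.

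The question studied here comes from a feature of the construction in [1]. The measure that leaves client $k$ treats the remaining clients as if they had nothing to add. If all clients sample the same population, however, the data already seen also forecast what the remaining clients will add. *How much must still be transmitted once this forecast is used?*

This paper answers the question for every regularization factor, without convexity, smoothness, or any bound on the dimension. Theorem 1 gives a forward–backward protocol with an explicit exponent on each link. Theorem 2 shows that no interactive protocol has a smaller total exponent, even if it is only asked to approach the population risk of the centralized algorithm. Theorem 3 shows that the exponent of each link is optimal among forward–backward protocols. To the author's knowledge, neither the exponent nor the resulting thresholds have been determined before.

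Several ingredients are known. The protocol uses the Poisson race [7], [9], elimination of competitors on growing subsamples [10], and hashing against side information [6], [16]. Bounding the rank of the winner of one race in another race is the idea of the Poisson matching lemma [8]. The converses follow the planted-coordinate method of [11], [12]. The new elements are a sharp bound on a ratio of partition functions (Lemma 2), a protocol that turns this bound into a rate, and populations on which no protocol can do better.

Section II describes the setting. Section III introduces the Gibbs algorithms and the exponent. Section IV presents the protocol and the results, which are proved in Section V. Section VI discusses their limitations.

## II. Supervised Machine Learning

A *learning problem* consists of standard Borel spaces $\mathcal M$ of models and $\mathcal Z$ of data points, a measurable loss $\ell:\mathcal Z\times\mathcal M\to[0,1]$, and a reference probability measure $Q$ on $\mathcal M$. The data points $Z_1,\dots,Z_n$ are independent with a common law $\mu$, called the *population*.

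There are $K\ge2$ clients, and client $k$ holds $n_k\ge1$ points. Write $[m]=\{1,\dots,m\}$ and $m_k=n_1+\dots+n_k$, so that $m_0=0$ and $m_K=n$. The points of client $k$ are indexed by $S_k=[m_k]\setminus[m_{k-1}]$. The smallest and largest local sizes are $n_{\min}$ and $n_{\max}$. For nonempty $S\subseteq[n]$, the empirical risks and the population risk are

$$
\mathsf L_S(\theta)=\frac1{|S|}\sum_{i\in S}\ell(Z_i,\theta),\qquad \mathsf L=\mathsf L_{[n]},\qquad \mathsf L_\mu(\theta)=\int\ell(z,\theta)\,\mathrm d\mu(z).
$$

Logarithms are natural, and $\|\cdot\|$ is the total variation distance, with values in $[0,1]$. The symbol $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change between occurrences.

**Definition 1 (Protocols).** The clients know the learning problem, the local sizes, and the regularization factor, but not $\mu$. They share a random variable $U$, independent of the data, which contains all their randomization.

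- In an *interactive protocol with $R$ bits*, at most $R$ bits are broadcast one at a time. The next speaker, or termination, is determined by $U$ and the previous bits. Each bit may also depend on the speaker's data. Client $K$ then outputs a model $\widehat\Theta$ as a function of $U$, the bits, and its data.
- In a *forward–backward protocol*, client $k$ sends one fixed-length message to client $k+1$, for $k=1,\dots,K-1$ in turn. Client $K$ outputs $\widehat\Theta$, and one fixed-length message then travels back over each link. The number of bits on the link between clients $k$ and $k+1$ is denoted by $R_k$.

Since all bits are broadcast, interactive protocols can emulate any network.

## III. Gibbs Algorithms

Let $\lambda_0>0$ be the centralized regularization factor, and let $\beta=1/\lambda_0$. Define

$$
W_S=\int e^{-\beta\mathsf L_S}\,\mathrm dQ,\qquad W=W_{[n]},\qquad \frac{\mathrm dG}{\mathrm dQ}=\frac{e^{-\beta\mathsf L}}{W}.
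$$

The data-dependent measure $G$ is the *centralized Gibbs algorithm*. In [1], client $k$ uses the factor $\lambda_k=n\lambda_0/n_k$, and the nested measure it transmits has $Q$-density proportional to

$$
\exp\Big(-\sum_{j\le k}\frac{\mathsf L_{S_j}}{\lambda_j}\Big)=\exp\Big(-\frac{m_k}{n}\,\beta\,\mathsf L_{[m_k]}\Big).\tag{1}
$$

For $k=K$, this measure is $G$.

**Definition 2 (Accuracy).** Let $\varepsilon\in(0,1)$. A protocol is *$\varepsilon$-accurate* if $\mathbb E\,\|P_{\widehat\Theta\mid Z_1,\dots,Z_n}-G\|\le\varepsilon$ for every population $\mu$.

**Definition 3 (Exponent).** Let $d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. For $1\le m<n$,

$$
\mathsf E_\beta(m)=n\,d(x\|y),\qquad x=\frac mn,\qquad y=\frac{1-e^{-\beta/n}}{1-e^{-\beta/m}}.\tag{2}
$$

Strict concavity and monotonicity of $t\mapsto1-e^{-t}$ give $x<y<1$. The following lemma expresses (2) through an extremal ratio of two power means, a quantity that goes back to Specht [15].

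**Lemma 1.** For $q\in[0,1]$, let $a=1-q+qe^{-\beta/m}$, $b=1-q+qe^{-\beta/n}$, and $F_\beta(q)=m\log a-n\log b$.

1. $\mathsf E_\beta(m)=\max_qF_\beta(q)$, and the maximizer lies in $(0,1)$.
2. $\mathsf E_\beta(m)$ is nonincreasing in $m$.
3. $\mathsf E_\beta(m)\le\min\{\beta,\beta^2/(8m)\}$. For $0<\beta'<\beta$, it holds that $\mathsf E_\beta(m)-\mathsf E_{\beta'}(m)\le(\beta-\beta')\beta/(4m)$.

*Proof.* Put $u=1-e^{-\beta/m}$ and $v=1-e^{-\beta/n}$. Then $F_\beta(0)=F_\beta(1)=0$, and

$$
F_\beta'(q)=\frac{n\,[\,v-xu-q(1-x)uv\,]}{ab}.
$$

The numerator is affine and decreasing. By Rolle's theorem its zero lies in $(0,1)$, and this zero is the maximizer. There, $b=\frac{1-y}{1-x}$ and $a=\frac xy\,b$, which proves the first claim.

The second claim follows because $a^m$ is the power mean of order $1/m$ of $e^{-\beta\xi}$, where $\xi\sim\mathrm{Ber}(q)$.

For the third claim, let $g(t)=qe^{-t}/(1-q+qe^{-t})$. This function is $\frac14$-Lipschitz with values in $[0,1]$. Hence $\partial_\beta F_\beta(q)=g(\beta/n)-g(\beta/m)\le\min\{1,\beta/(4m)\}$. Integrating in $\beta$, with $F_0=0$, completes the proof. ∎

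## IV. Main Results

### A. Communication Protocol

Given $\delta\in(0,1/2)$, define for $1\le m<n$

$$
s(m)=\beta\sqrt{\frac{\log(2/\delta)}{2m}},\qquad N(m)=\Big\lceil\frac5{\delta^2}\Big(1+\frac\beta{\sqrt m}\Big)e^{\mathsf E_\beta(m)+s(m)+1}\Big\rceil.\tag{3}
$$

Both are nonincreasing in $m$. The protocol uses the parameters

$$
\delta=\frac{\varepsilon}{7K},\quad \eta=\frac{\delta\,n_{\min}}n,\quad \rho=2s(n_{\min})+1,\quad H=\Big\lceil\log_2\frac{N(n_{\min})^2(2\rho/\eta+1)}\delta\Big\rceil.
$$

The shared randomness has three independent parts:

- independent models $\theta_1,\theta_2,\dots$ with law $Q$;
- the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process;
- independent uniformly random hash functions $h_1,\dots,h_{K-1}:\mathbb N\times\eta\mathbb Z\to\{0,1\}^H$.

The *$S$-score* of an index $i$ is $\log T_i+\beta\mathsf L_S(\theta_i)$. The *winner* $I$ is the index with the smallest $[n]$-score. The clients search for it as follows.

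*Local lists.* Client $k$ forms the set $\mathcal A_k$ of the $N(n_k)$ indices with the smallest $S_k$-scores.

*Forward pass.* Client $k$ performs three steps.

1. **Recover.** Client 1 starts with the pairs $(i,0)$, $i\in\mathcal A_1$. For $k\ge2$, client $k$ starts with those pairs of
$$
\mathcal D_k=\Big\{(i,V)\in\mathcal A_k\times\eta\mathbb Z:\ \Big|V-\frac{m_{k-1}}n\beta\,\mathsf L_{S_k}(\theta_i)\Big|\le\rho\Big\}
$$
whose value under $h_{k-1}$ occurs in the received message. If there are none, it uses the pair $(1,0)$.
2. **Update.** In each pair $(i,V)$, it adds to $V$ the number $\mathsf L_{S_k}(\theta_i)/\lambda_k$, rounded down to $\eta\mathbb Z$. It sorts the pairs by increasing value of
$$
\log T_i+\frac n{m_k}V.\tag{4}
$$
3. **Transmit.** If $k<K$, it keeps the first $N(m_k)$ pairs, repeating one if there are fewer. It sends the values of $h_k$ on this list, denoted by $\mathcal B_k$. Client $K$ selects its first pair.

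*Backward pass.* Client $k+1$ returns the position of a hash value from which its selected pair was recovered, or position 1 if there is none. Client $k$ selects the pair at that position of $\mathcal B_k$. Each client outputs the model $\theta_i$ of its selected pair.

The running sum $V$ is the exponent of the nested measure (1), up to sign and rounding. The factor $n/m_k$ in (4) is the forecast. It ranks the models by the normalized $(n/m_k)$-th power of that measure's density, a renormalization in the terminology of [2].

This factor matters. Suppose that the loss ignores the data, vanishes on a set of $Q$-measure $e^{-\beta}$, and equals one elsewhere. Then $G$ gives that set mass at least $1/2$, while (1) gives it mass at most $e^{-\beta(1-m_k/n)}$. For $\beta=\sqrt n$ and fixed proportions, a list of draws from (1) needs $e^{\Omega(\sqrt n)}$ entries to meet the set, whereas $N(m_k)$ is bounded.

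### B. Decentralized Algorithms

The error terms are expressed through

$$
\Delta(m)=\beta\sqrt{\frac{\log K}m}+\log\frac n{n_{\min}}.
$$

**Theorem 1.** For every learning problem and every population, the conditional law of $\theta_I$ given the data is $G$, and all clients output $\theta_I$ with probability at least $1-\varepsilon$. In particular, the protocol is $\varepsilon$-accurate. For every $k<K$,

$$
\log(1+R_k)\le\mathsf E_\beta(m_k)+C\log(2/\varepsilon)\,\Delta(m_k).
$$

*Proof.* See Section V-B. ∎

The bound does not depend on $\mathcal M$, $\mathcal Z$, $\ell$, or $Q$. The proof uses only exchangeability of the data. It therefore also applies to any fixed dataset that is divided uniformly at random among the clients.

### C. The Cost of Centralized Performance

The next theorem shows that the chain, started at the largest client, has the best exponent among all protocols.

**Theorem 2.** For all local sizes, $\beta>0$, and $\varepsilon\in(0,1)$, there is a learning problem with finitely many models and a $\{0,1\}$-valued loss on which every $\varepsilon$-accurate interactive protocol with $R$ bits satisfies

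$$
\log(1+R)\ge\mathsf E_\beta(n_{\max})-C_\varepsilon\Delta(n_{\max}).
$$

The same bound holds if accuracy is replaced by the requirement that, for every $\mu$,

$$
\mathbb E\,\mathsf L_\mu(\widehat\Theta)\le\mathbb E\!\int\mathsf L_\mu\,\mathrm dG+\varepsilon\lambda_0\mathsf E_\beta(n_{\max}).\tag{5}
$$

*Proof.* See Section V-C. ∎

The first link dominates the total cost, so Theorem 2 says nothing about the later links. They are covered by the following theorem, which holds for any order of the clients.

**Theorem 3.** For all local sizes, $\beta>0$, $\varepsilon\in(0,1)$, and $k<K$, there is a learning problem with finitely many models on which every $\varepsilon$-accurate forward–backward protocol satisfies

$$
\log(1+R_k)\ge\mathsf E_\beta(m_k)-C_\varepsilon\Big(1+\frac n{m_k}\frac\beta{\sqrt{m_k}}\Big),
$$

whatever the rates of the other links.

*Proof.* See Section V-D. ∎

Let $R^\star$ be the smallest $R$ such that every learning problem admits an $\varepsilon$-accurate interactive protocol with $R$ bits.

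**Corollary 1.** It holds that

$$
\big|\log(1+R^\star)-\mathsf E_\beta(n_{\max})\big|\le C_\varepsilon\Delta(n_{\max}).\tag{6}
$$

Fix $\varepsilon$, $K$, and the proportions $n_k/n$. Let $x=n_{\max}/n$ and let $n\to\infty$, with $\beta$ depending on $n$.

1. $R^\star$ is bounded if and only if $\beta=O(\sqrt n)$.
2. $R^\star$ is bounded by a polynomial in $n$ if and only if $\beta=O(\sqrt{n\log n})$.
3. If $\sqrt n\ll\beta\ll n$, then $\log R^\star\sim\frac{\beta^2}8\big(\frac1{n_{\max}}-\frac1n\big)$.
4. If $\beta=tn$ with $t>0$ fixed, then $\frac1n\log R^\star\to d\big(x\,\big\|\,\frac{1-e^{-t}}{1-e^{-t/x}}\big)$.

*Proof.* Place the largest client first and sum the rates in Theorem 1. Both $\mathsf E_\beta$ and $\Delta$ are nonincreasing, and $\log K\le\Delta$. Together with Theorem 2, this gives (6).

For fixed proportions, $\Delta(n_{\max})=O(1+\beta/\sqrt n)$. The ratio $\mathsf E_\beta(n_{\max})/n$ is a positive continuous function of $t=\beta/n$. As $t\to0$, $y=x+t(1-x)/2+O(t^2)$, so the ratio is asymptotic to $t^2(1-x)/(8x)$. As $t\to\infty$, $1-y\sim e^{-t}$, so it is asymptotic to $(1-x)t$. Thus $\mathsf E_\beta(n_{\max})$ has order $\min\{\beta^2/n,\beta\}$, which dominates the error whenever $\beta/\sqrt n\to\infty$. The four claims follow. ∎

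For two clients of equal size, (6) reads

$$
\log(1+R^\star)=n\log\cosh\frac\beta{2n}+O_\varepsilon\Big(1+\frac\beta{\sqrt n}\Big).
$$

For fixed proportions, the tolerance in (5) has order $\min\{\beta/n,1\}$. Applying Theorem 1 with this tolerance in place of $\varepsilon$ shows that the exponent is also exact for criterion (5) whenever $\beta\gg\sqrt n\log n$.

## V. Proofs of the Main Results

### A. Preliminaries

Hoeffding's inequality [17] is used in the following form. An average of $m$ variables in $[0,1]$, either independent or sampled without replacement, exceeds its mean by $r$ with probability at most $e^{-2mr^2}$. The same bound holds for the lower tail.

The first lemma is the source of the exponent in the achievability bound.

**Lemma 2.** If $|S|=m<n$, then $\mathbb E[W_S/W]\le5(1+\beta/\sqrt m)\,e^{\mathsf E_\beta(m)}$.

*Proof.* Note that $W_S/W=\int e^{\beta(\mathsf L-\mathsf L_S)}\,\mathrm dG$. The data are exchangeable, and $G$ is invariant under their permutations. Hence $S$ may be replaced by an independent uniform $m$-subset of $[n]$. It then suffices to bound, for fixed $c_1,\dots,c_n\in[0,1]$,

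$$
\Phi=\mathbb E_S\exp\Big(\frac\beta n\sum_{i=1}^nc_i-\frac\beta m\sum_{i\in S}c_i\Big).
$$

Let $x,y$ be as in (2), and let $w_i=e^{-\beta c_i/m}$. Take independent $\xi_i\sim\mathrm{Ber}(y)$ and independent $\xi_i'\sim\mathrm{Ber}\big(yw_i/(1-y+yw_i)\big)$. Given $\sum_i\xi_i=m$, the set $\{i:\xi_i=1\}$ is a uniform $m$-subset. Therefore

$$
\Phi\cdot\mathbb P\Big(\sum_i\xi_i=m\Big)=\prod_i\varphi(c_i)\cdot\mathbb P\Big(\sum_i\xi_i'=m\Big),\qquad \varphi(c)=e^{\beta c/n}\big(1-y+ye^{-\beta c/m}\big).
$$

The function $\varphi$ is convex, and the choice of $y$ gives $\varphi(0)=\varphi(1)=1$. Hence $\varphi\le1$ on $[0,1]$.

The standard estimate $\binom nmx^m(1-x)^{n-m}\ge(8nx(1-x))^{-1/2}$ [18, Lemma 17.5.1] now yields

$$
\Phi\le e^{\mathsf E_\beta(m)}\sqrt{8nx(1-x)}\;\mathbb P\Big(\sum_i\xi'_i=m\Big).\tag{7}
$$

If $\beta\ge m$, the square root is at most $\sqrt{8m}\le\sqrt8\,\beta/\sqrt m$, and the claim follows.

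If $\beta<m$, then $w_i\ge e^{-1}$ and

$$
1-y=\frac{e^{-\beta/n}-e^{-\beta/m}}{1-e^{-\beta/m}}\ge\frac{e^{-1}(\beta/m-\beta/n)}{\beta/m}=\frac{1-x}e.
$$

Since $y\ge x$, the variance of $\sum_i\xi_i'$ satisfies $\sigma^2\ge\sum_iy(1-y)w_i\ge nx(1-x)e^{-2}$. For $|t|\le\pi$, the characteristic function of this sum has modulus at most $e^{-2\sigma^2\sin^2(t/2)}\le e^{-2\sigma^2t^2/\pi^2}$. Fourier inversion bounds the probability in (7) by $\sqrt{\pi/(8\sigma^2)}$. Thus $\Phi\le e\sqrt\pi\,e^{\mathsf E_\beta(m)}$, and $e\sqrt\pi<5$. ∎

The next lemma locates the winner in the ranking obtained from part of the data.

**Lemma 3.** Given the data, $\theta_I$ has law $G$. With probability at least $1-\delta$, every other $[n]$-score exceeds that of $I$ by more than $\delta$. Moreover, for each fixed $S$ with $|S|=m<n$, the following both hold with probability at least $1-3\delta$:

- (a) $\beta\,|\mathsf L_S(\theta_I)-\mathsf L(\theta_I)|\le s(m)$;
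- (b) at most $N(m)$ indices have an $S$-score no larger than the $S$-score of $I$ plus one.

*Proof.* Given the data, the mapping theorem shows that the points $(\theta_i,T_ie^{\beta\mathsf L(\theta_i)})$ form a Poisson process with intensity $W\,G(\mathrm d\theta)\,\mathrm dt$. Its first point has a model with law $G$ and an exponential time with mean $1/W$. The ratio of its first two times is uniform on $(0,1)$, so it is at least $e^{-\delta}$ with probability at most $\delta$. This proves the first two claims.

The joint law of the data and $\theta_I$ is invariant under permutations of the data. In (a), the set $S$ may thus be taken uniform and independent of both. By Hoeffding's inequality, (a) fails with probability at most $\delta$.

By Markov's inequality, $T_Ie^{\beta\mathsf L(\theta_I)}\le1/(\delta W)$ except with probability $\delta$. When this bound and (a) hold, every index counted in (b) satisfies

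$$
T_i\le\frac{e^{s(m)+1}}{\delta W}\,e^{-\beta\mathsf L_S(\theta_i)}.
$$

The expected number of indices satisfying this inequality is $\delta^{-1}e^{s(m)+1}\,\mathbb E[W_S/W]$. By Lemma 2, this is at most $\delta N(m)$. Another application of Markov's inequality completes the proof. ∎

Both converses use the following *planted family*. Fix $m<n$ and $\delta\in(0,1/2)$. Let $q$ be the maximizer in Lemma 1, with corresponding values $a$ and $b$. Let $s=s(m)$ as in (3), and put

$$
p=\frac{qe^{-\beta/m}}a,\qquad d_*=d(p\|q),\qquad M=\big\lceil\delta\,e^{\mathsf E_\beta(m)+md_*-s}\big\rceil,\qquad\Lambda=2e^{md_*+s}.
$$

Then

$$
M/\Lambda\ge\tfrac\delta2\,e^{\mathsf E_\beta(m)-2s}.\tag{8}
$$

Take $\mathcal M=[M]$ with $Q$ uniform, $\mathcal Z=\{0,1\}^M$, and $\ell(z,j)=z_j$. Under the population $\mu_j$, the coordinates are independent. Coordinate $j$ is $\mathrm{Ber}(p)$, and the others are $\mathrm{Ber}(q)$.

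**Lemma 4.** The planted family has the following properties.

1. Under $\mu_j$, $\mathbb E\,G(\{j\})\ge1-2\delta$.
2. For each $m'\le m$, there is a probability measure $\pi$ on $\{0,1\}^{m'}$ with $\|\pi-\mathrm{Ber}(p)^{\otimes m'}\|\le\delta$ and $\pi\le\Lambda\,\mathrm{Ber}(q)^{\otimes m'}$.
3. $q-p\ge\lambda_0\mathsf E_\beta(m)$ and $\log M\le1+\beta^2/(4m)$.

*Proof.* The likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(q)$ at $\xi$ is $e^{-\beta\xi/m}/a$. Hence $d_*=-\beta p/m-\log a$, and Lemma 1 gives

$$
\mathsf E_\beta(m)+md_*=-\beta p-n\log b.\tag{9}
$$

For the first claim, Hoeffding's inequality gives $\beta\mathsf L(j)\le\beta p+s$ except with probability $\delta$. On this event,

$$
1-G(\{j\})\le e^{\beta p+s}\sum_{l\ne j}e^{-\beta\mathsf L(l)}.
$$

The expectation of the right-hand side is $e^{\beta p+s}(M-1)b^n$, which is at most $\delta$ by (9).

For the second claim, the log-likelihood ratio of $m'$ observations is $m'd_*-\frac\beta m\sum_{i\le m'}(\xi_i-p)$. Under $\mathrm{Ber}(p)^{\otimes m'}$, it exceeds $md_*+s$ with probability at most $\delta$, by Hoeffding's inequality. Conditioning on the complementary event gives $\pi$.

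For the third claim, Jensen's inequality gives $-n\log b\le\beta q$. With $g$ as in Lemma 1, $q-p=g(0)-g(\beta/m)\le\beta/(4m)$. Thus (9) implies

$$
\mathsf E_\beta(m)\le\mathsf E_\beta(m)+md_*\le\beta(q-p)\le\beta^2/(4m),
$$

and both bounds follow. ∎

### B. Proof of Theorem 1

Consider the event on which all of the following hold:

- the conclusions (a) and (b) of Lemma 3 for $S_1,\dots,S_K$ and $[m_1],\dots,[m_{K-1}]$;
- the separation of the winner in Lemma 3;
- for each $k<K$, no pair of $\mathcal B_k$ has the same value under $h_k$ as a different pair of $\mathcal D_{k+1}$.

The sets $\mathcal B_k$ and $\mathcal D_{k+1}$ are jointly independent of $h_k$. Their sizes are at most $N(n_{\min})$ and $N(n_{\min})(2\rho/\eta+1)$, respectively. By the choice of $H$, a collision on a given link has probability at most $\delta$. The event therefore has probability at least $1-7K\delta=1-\varepsilon$. It is assumed to hold from now on.

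Let $V_k(i)$ be the sum of the rounded increments of clients $1,\dots,k$ at $\theta_i$. Since $k\eta\le\delta m_k/n$, equation (1) gives

$$
0\le\beta\mathsf L_{[m_k]}(\theta_i)-\frac n{m_k}V_k(i)\le\delta.\tag{10}
$$

It is shown by induction that, after its update, client $k$ holds only pairs of the form $(i,V_k(i))$, and that $(I,V_k(I))$ is among them. By (b), $I\in\mathcal A_k$ for every $k$. This proves the case $k=1$.

Suppose that the claim holds for some $k<K$. By (10), every index sorted no later than $I$ has an $[m_k]$-score at most that of $I$ plus $\delta$. By (b), there are at most $N(m_k)$ such indices, so $(I,V_k(I))\in\mathcal B_k$. By (a) and (10),

$$
\Big|V_k(I)-\frac{m_k}n\beta\,\mathsf L_{S_{k+1}}(\theta_I)\Big|\le\delta+s(m_k)+s(n_{k+1})\le\rho.
$$

Hence this pair also belongs to $\mathcal D_{k+1}$. In the absence of collisions, client $k+1$ recovers exactly $\mathcal B_k\cap\mathcal D_{k+1}$. This completes the induction.

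By (10) and the separation of the winner, client $K$ selects the index $I$. Since there are no collisions, the backward pass identifies $I$ at every client. The coupling inequality gives $\varepsilon$-accuracy.

It remains to count the bits. Link $k$ carries $R_k=N(m_k)H+\lceil\log_2N(m_k)\rceil\le N(m_k)(H+1)$ bits. Since $2\le K\le n/n_{\min}$, equation (3) gives

$$
\log N(m)\le\mathsf E_\beta(m)+C\log(2/\varepsilon)\Delta(m).
$$

Using this bound at $m=n_{\min}$, together with Lemma 1,

$$
H\le C\log\frac2\varepsilon\,\Big(\frac{\beta^2}{n_{\min}}+\log\frac n{n_{\min}}\Big)\le C\log\frac2\varepsilon\cdot\frac n{n_{\min}}\Big(1+\frac{\beta^2}{m_k}\Big).
$$

Thus $\log(H+2)\le C\log(2/\varepsilon)\Delta(m_k)$, and the rate bound follows. ∎

### C. Proof of Theorem 2

Use the planted family with $m=n_{\max}$ and $\delta=(1-\varepsilon)/(4K)$. Either requirement in the theorem implies, for every $j$,

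$$
\mathbb P_{\mu_j}(\widehat\Theta=j)\ge1-\varepsilon-2\delta.\tag{11}
$$

For accuracy, this follows from the first part of Lemma 4. For (5), note that model $j$ has population risk $p$ and all other models have risk $q$. By Lemma 4, the right-hand side of (5) is at most $p+(2\delta+\varepsilon)(q-p)$, which gives (11).

Let $X_{k,j}\in\{0,1\}^{n_k}$ collect coordinate $j$ of the data of client $k$. Under $\mathbb P_0$, let all data bits be independent $\mathrm{Ber}(q)$. Let $\pi_k$ be the measure from Lemma 4 with $m'=n_k$, and let $f_k\le\Lambda$ be its density with respect to $\nu_k=\mathrm{Ber}(q)^{\otimes n_k}$.

Define $\mathbb P_j$ by the density $\prod_kf_k(X_{k,j})$ with respect to $\mathbb P_0$. Then $\|\mathbb P_j-\mathbb P_{\mu_j}\|\le K\delta$.

Let $\tau$ consist of $U$, the broadcast bits, and $\widehat\Theta$. For fixed $U$, the set of datasets that produce a given $\tau$ is a Cartesian product over the clients. Under $\mathbb P_0$, the local datasets therefore remain independent given $\tau$. Consequently, the density of the law of $\tau$ under $\mathbb P_j$ with respect to its law under $\mathbb P_0$ is

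$$
\prod_kr_{k,j},\qquad r_{k,j}=\mathbb E_0[f_k(X_{k,j})\mid\tau].
$$

The total variation distance $t_j$ between these two laws satisfies

$$
t_j=\mathbb E_0\Big(1-\prod_kr_{k,j}\Big)_+\le\sum_k\mathbb E_0(1-r_{k,j})_+.\tag{12}
$$

For $\gamma>0$, the inequalities $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and $\int f_k^2\,\mathrm d\nu_k\le\Lambda$ give

$$
\log\int e^{-\gamma f_k}\,\mathrm d\nu_k\le-\gamma+\gamma^2\Lambda/2.
$$

By the variational formula for relative entropy, every probability measure $P$ satisfies $1-\int f_k\,\mathrm dP\le D(P\|\nu_k)/\gamma+\gamma\Lambda/2$. Optimizing $\gamma$ gives the bound $\sqrt{2\Lambda D(P\|\nu_k)}$.

Take $P$ to be the conditional law of $X_{k,j}$ given $\tau$. With $\mathsf I_0$ denoting mutual information under $\mathbb P_0$, Jensen's inequality yields

$$
\mathbb E_0(1-r_{k,j})_+\le\sqrt{2\Lambda\,\mathsf I_0(X_{k,j};\tau)}.\tag{13}
$$

Under $\mathbb P_0$, the $X_{k,j}$ are independent of one another and of $U$. Given $U$, the variable $\tau$ takes at most $2^RM$ values. Hence $\sum_{k,j}\mathsf I_0(X_{k,j};\tau)\le R+\log M$.

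Now $\mathbb P_{\mu_j}(\widehat\Theta=j)\le\mathbb P_0(\widehat\Theta=j)+t_j+K\delta$ and $(K+2)\delta\le(1-\varepsilon)/2$. Averaging over $j$ and using (11)–(13) with the Cauchy–Schwarz inequality gives

$$
\frac{1-\varepsilon}2\le\frac1M+\sqrt{\frac{2K\Lambda(R+\log M)}M}.
$$

Since $1/M\le\sqrt{\Lambda/M}$, squaring yields

$$
1+R\ge\frac{(1-\varepsilon)^2}{16K(1+\log M)}\cdot\frac M\Lambda.
$$

The theorem follows from (8), the bound on $\log M$ in Lemma 4, and $s\le C_\varepsilon\beta\sqrt{\log K/m}$. ∎

### D. Proof of Theorem 3

The later clients might find the planted coordinate without help. The construction therefore attaches to each coordinate a second component that depends on the data before the link.

Let

$$
m=m_k,\qquad\delta=\frac{1-\varepsilon}7,\qquad\kappa=\sqrt{50\log(1/\delta)},\qquad\gamma=\frac{\kappa n}{\sqrt m}.
$$

If $\gamma\ge\beta$, Lemma 1 gives $\mathsf E_\beta(m)\le\beta\gamma/(8m)$. If $m<\kappa^2$, it gives $\mathsf E_\beta(m)\le\kappa\beta/\sqrt m$. In both cases the claim is trivial. Assume therefore that $\beta'=\beta-\gamma>0$ and $\kappa\le\sqrt m$.

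*The learning problem.* Take the planted family with parameters $(\beta',m,\delta)$. Choose an integer $r$ with $M2^{n-r}\le\delta$. The models are the pairs $(j,c)\in[M]\times\mathbb F_2^r$, and $Q$ is uniform.

A data point is $z=(\xi_j,\omega_j)_{j\in[M]}$, where $\xi_j$ is a bit and $\omega_j:\mathbb F_2^r\to\mathbb F_2$ is an affine map. Reading the values of $\omega_j$ as the real numbers 0 and 1, define

$$
\ell(z,(j,c))=\frac{\beta'\xi_j+\gamma\,\omega_j(c)}\beta\in[0,1].
$$

Draw $J$ uniformly from $[M]$. In the population indexed by $J$, the vector $\xi$ has law $\mu_J$. The maps $\omega_j$ are uniform and independent of one another and of $\xi$. The components of $Z_i$ are written $\xi_{i,j}$ and $\omega_{i,j}$.

Call a model $(j,c)$ *good* if

$$
j=J\quad\text{and}\quad\sum_{i\le m}\omega_{i,J}(c)\le\frac m2-\frac{\kappa\sqrt m}{10}.
$$

*The Gibbs algorithm usually draws a good model.* With probability at least $1-\delta$, for every $j$ the linear parts of $\omega_{1,j},\dots,\omega_{n,j}$ are linearly independent. Each map $c\mapsto(\omega_{i,j}(c))_{i\le n}$ is then onto $\mathbb F_2^n$, with fibers of equal size.

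On this event, the law of $j$ under $G$ is the Gibbs measure of the planted family at $\beta'$. Given $j$, the bits $\omega_{i,j}(c)$ are independent under $G$, with mean

$$
\frac1{1+e^{\kappa/\sqrt m}}\le\frac12-\frac\kappa{5\sqrt m}.
$$

By Lemma 4 and Hoeffding's inequality, with $e^{-\kappa^2/50}=\delta$, a draw from $G$ is good with probability at least $1-4\delta$. Hence $\widehat\Theta$ is good with probability at least $1-4\delta-\varepsilon=3\delta$.

Replace the law of $(\xi_{i,J})_{i\le m}$ by the measure $\pi$ of Lemma 4. Under this modified law, which is used from now on, $\widehat\Theta$ is good with probability at least $2\delta$.

*A good output requires a long message.* Let $Y$ be the forward message on link $k$. Let $\Xi=(\xi_{i,j})_{i\le m,\,j\in[M]}$ and $\Omega_j=(\omega_{i,j})_{i\le m}$. Let $O$ consist of $U$, $J$, all the bits $\xi_{i,j}$, and the maps $\omega_{i,j}$ with $i>m$.

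Then $\widehat\Theta$ is a function of $(O,Y)$, and $Y$ is a function of $(U,\Xi,\Omega_1,\dots,\Omega_M)$. The variables $\Omega_1,\dots,\Omega_M$ are uniform and independent of one another and of $O$.

For each fixed $c$, the bits $\omega_{i,J}(c)$, $i\le m$, are independent and fair. If $\Omega_J$ were independent of $(O,Y)$, the output would thus be good with probability at most $\delta$. Pinsker's inequality gives

$$
\mathsf I(\Omega_J;Y\mid O)=\mathsf I(\Omega_J;O,Y)\ge2\delta^2.\tag{14}
$$

Let $\iota_j(u,\chi)$ be the mutual information between $\Omega_j$ and $Y$ when $U=u$ and $\Xi=\chi$. Independence of the $\Omega_j$ gives $\sum_j\iota_j(u,\chi)\le R_k$ for all $(u,\chi)$.

With $\nu=\mathrm{Ber}(q)^{\otimes mM}$, Lemma 4 gives $\mathbb P(J=j,\Xi=\chi)\le\Lambda\nu(\chi)/M$. Therefore

$$
\mathsf I(\Omega_J;Y\mid O)=\mathbb E\,\iota_J(U,\Xi)\le\frac\Lambda M\sum_\chi\nu(\chi)\,\mathbb E\sum_j\iota_j(U,\chi)\le\frac{\Lambda R_k}M.
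$$

Together with (14) and (8) at $\beta'$, this yields $R_k\ge\delta^3e^{\mathsf E_{\beta'}(m)-2s}$, where $s\le C_\varepsilon\beta/\sqrt m$. Finally, Lemma 1 gives

$$
\mathsf E_{\beta'}(m)\ge\mathsf E_\beta(m)-\frac{\gamma\beta}{4m}=\mathsf E_\beta(m)-\frac\kappa4\,\frac nm\,\frac\beta{\sqrt m}.
$$

This completes the proof. ∎

## VI. Conclusions and Final Remarks

For clients sharing a population, the exponent of the cost of the centralized Gibbs algorithm depends only on the regularization factor, the total sample size, and the largest local sample size. The forward–backward chain of [1] attains this exponent when it starts at the largest client and ranks candidate models at the centralized regularization factor. For fixed proportions, a bounded number of bits suffices exactly when $\lambda_0=\Omega(n^{-1/2})$. At the Bayesian scaling $\lambda_0=1/n$, the cost is exponential in $n$.

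The results have three limitations. First, the clients obtain one common draw from the centralized measure, not a description of that measure. Second, shared randomness and local computation are unrestricted, and forming a local list may require examining a number of models exponential in $\beta$. Third, the converses concern the hardest learning problem, so structured losses or data points with short descriptions can be much cheaper.
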